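# The Robust Network Loading Problem with Arbitrary Facilities and Prices: A Nearly Logarithmic Approximation for Static and Dynamic Routing

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Network Loading Problem on undirected networks when the traffic ranges over an arbitrary polytope. Any number of facility types may be installed, with arbitrary capacities and arbitrary edge-dependent prices. For $k$ terminals, we give a randomized algorithm that runs in expected polynomial time and has approximation ratio $O(\log k\,(\log\log k)^3)$. It fixes one path per commodity in advance, yet its cost is compared with the best design under fully dynamic, splittable routing. The ratio therefore holds for single-path, static and dynamic routing at once. Up to the factor $(\log\log k)^3$, no static design can have a better guarantee against the dynamic optimum. If node set-up costs are allowed, as they are in our algorithm, the ratio is also best possible up to that factor for each routing policy separately, unless NP-hard problems admit efficient algorithms. The method is a cutting plane scheme over a relaxation without flow variables.

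*Keywords:* Network loading problem, polyhedral demand uncertainty, buy-at-bulk network design, dynamic routing, approximation algorithms, round-or-cut.

## 1 Introduction

Take a triangle with nodes A, B and C, in which A sends 5 units to each of B and C. A facility of capacity 1 costs 1 on every edge. A facility of capacity 10 costs 7 on AB, 6 on BC and 12 on AC. Routing both demands directly costs 10, while routing both over AB costs 12. Now let the two demands vary, subject only to a total of 10. The direct routes then cost 17, while the shared route costs 13.

Two different savings are at work in this example. Commodities may share the price of a large facility, and commodities that never peak together may share capacity. This paper shows how to obtain both savings simultaneously.

The *Network Loading Problem (NLP)* under polyhedral uncertainty was formulated by Altın, Yaman and Pınar [2], using the traffic model of Ben-Ameur and Kerivin [5]. Their model allows any number of facility types, unrelated capacities, and a separate price for each type on each edge. They project out the flow variables, develop a branch-and-cut algorithm for the hose polytope, and ask what can be done for other polytopes. Later exact methods treat budgeted uncertainty [18] and dynamic routing [19]. With dynamic routing, even testing whether a given design is feasible is coNP-hard [10].

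Approximation guarantees are known when one of the two difficulties is removed.

- If all edges follow the same tariff up to a multiplier, tree embeddings give a logarithmic ratio [4, 13]. This argument tolerates polyhedral uncertainty, as Gupta observed for linear costs (see [8, 15]). It needs a single metric, which edge-dependent prices do not provide.
- If the demands are known, the problem is non-uniform buy-at-bulk design. Meyerson et al. [20] obtained a logarithmic ratio for one sink. For $h$ arbitrary pairs, Chekuri et al. [9] obtained $O(\log^4 h)$, and Gholami and Hajiaghayi [14] recently reached $O(\log h)$. These analyses use the fact that the traffic cost is a sum over commodities. Under uncertainty each edge has its own worst traffic matrix, so short paths need not make a cheap design.

We know of no published polylogarithmic guarantee for the full model of [2].

Our main result is an algorithm for this full model. It returns a design with static single-path routing whose cost is $O(\log k\,(\log\log k)^3)$ times the optimum under dynamic routing, where $k$ is the number of terminals. The ratio does not depend on the polytope, the facilities, the prices or the size of the network. In the two special cases above, the earlier ratios are better by the $(\log\log k)^3$ factor. Section 6.3 explains in what sense the factor $\log k$ is necessary.

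Buying facilities loses one logarithm, and grouping traffic so that it shares capacity loses another. The task is to keep these losses from multiplying. Our relaxation records, for each node and each distance, how much money the optimal design spends within that distance. This amount can only grow with the distance. We charge both losses to the growth of one potential along such a profile.

Several ingredients come from earlier work. Geometric price levels, the set cover for expensive nodes, and the charging of "activity" to a decreasing potential are adapted from [14]. We also use the random partitions of [6, 13], facility location rounding [22], greedy spanners [1], exponential shifts [21], and the round-or-cut scheme of [7].

Section 2 defines the problem and Section 3 presents the relaxation. Section 4 builds a backbone from a fractional point, and Section 5 clusters the terminals on it. Section 6 gives the algorithm and its limits, and Section 7 concludes.

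## 2 Problem Definition

Let $G=(V,E)$ be a connected undirected graph and $Q$ a nonempty set of commodities, each with two distinct ends. The set $W$ of all ends is the set of *terminals*, and $k=|W|$. The demand vector lies in a nonempty polytope $D\subseteq\mathbb R^Q_+$, given by linear inequalities.

A facility of type $l\in L$ has capacity $C^l>0$ and price $p^l_e\ge0$ on edge $e$. A *design* $y\in\mathbb Z_+^{E\times L}$ gives edge $e$ the capacity $u_e=\sum_l C^ly^l_e$, shared by both directions. Its cost is $\sum_{e,l}p^l_ey^l_e$, plus a set-up cost $p_v\ge 0$ for each node incident with an installed facility. The model of [2] has $p_v=0$. All data are rational.

For $K\subseteq Q$ let
$$N(K)=\max_{d\in D}\sum_{\kappa\in K}d_\kappa .$$
This function is monotone, subadditive and computable in polynomial time. We may assume that $N(\{\kappa\})>0$ for every $\kappa$.

We distinguish three routing policies.

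- *Dynamic:* each $d\in D$ has its own multicommodity flow within the capacities.
- *Static:* each commodity has one fixed unit flow, which is scaled by its demand. This is the policy of [2].
- *Single-path:* static routing in which every unit flow is a path.

The optimal costs satisfy $\mathrm{OPT}_{dyn}\le \mathrm{OPT}_{stat}\le \mathrm{OPT}_{path}$.

We use a standard reduction to fixed and linear costs (cf. [9, 20]). Form a graph $G'$ by replacing each edge $e$ with one two-edge path for each $l\in L$. The middle node of this path has cost $\sigma=p^l_e$, and each of its edges has length $\ell=p^l_e/(2C^l)$. Put $\sigma_v=p_v$ for $v\in V\setminus W$ and $\sigma_v=0$ for $v\in W$.

A *routing* in $G'$ consists of one path per commodity. If $K_e$ is the set of commodities using edge $e$, its cost is
$$\sum_{v\text{ used}}\sigma_v+\sum_e\ell_eN(K_e). \tag{1}$$
We call the second sum the *rent*.

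**Proposition 2.1.**

*(i) A routing in $G'$ of cost $Z$ yields a single-path design of cost at most $Z+\mathrm{OPT}_{dyn}$.*

*(ii) Some subgraph $H^*$ of $G'$, with capacities $u$, can route every $d\in D$ and satisfies $\sigma(H^*)\le \mathrm{OPT}_{dyn}$ and $\sum_e\ell_eu_e\le \mathrm{OPT}_{dyn}$.*

*Proof.* (i) If $K$ is the set of commodities using the path $(e,l)$, install $\lceil N(K)/C^l\rceil$ facilities of type $l$ on $e$. For nonempty $K$ this costs at most $p_e^l+p_e^lN(K)/C^l$. The design is feasible because $N$ is subadditive. The set-up costs of the terminals are paid by every feasible design.

(ii) On each edge of an optimal dynamic design, select an installed type minimizing $p_e^l/C^l$, and give its path the capacity $u_e$. Both $p^l_e$ and $u_ep^l_e/C^l$ are at most the amount spent on $e$. ∎

Until Section 6.3 we fix a guess $Z>0$ for $\mathrm{OPT}_{dyn}$, divide $\sigma$ and $\ell$ by $Z$, and work in $G'$.

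## 3 A Relaxation without Flow Variables

Let $I=2\lceil\log_2k\rceil+2$, so that $k(I+1)\le2^I$. The *levels* are $i=0,\dots,I$, with budgets $\tau_i=2^{i-I}$. The *scales* are $a=0,1,\dots$, with radii
$$r_a=2^ar_0,\qquad r_0=2^{-I}\Big/\sum_\kappa N(\{\kappa\}).$$
Let $A\ge1$ be the first positive scale with $r_A\ge\sum_e\ell_e$. It is polynomial in the input size.

For a set $B$ of nodes that are already paid for, define
$$\delta^B_{a,i}(v,v')=\min_P\left\{\frac{\ell(P)}{r_a}+\frac{\sigma(V(P)\setminus B)}{\tau_i}\right\},$$
where $P$ ranges over the paths from $v$ to $v'$. This is a shortest path computation. The function is symmetric, satisfies the triangle inequality, and does not increase when $a$, $i$ or $B$ grows. We omit $B$ when it is empty.

A *witness* is a pair $x=(v,j)$ of a node and a level. For a terminal $t$ and a level $J$, let
$$X_a(t,J)=\{(v,j): j\le J,\ \delta_{a,j}(t,v)\le2\}.$$

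The relaxation has nonnegative variables $z,\xi,\eta,w,m$, with scale index $0\le a\le A$. Informally, $z_{s,a,i}$ says that an amount of about $\tau_i$ is spent near terminal $s$ at scale $a$. The variables $\xi$ and $\eta$ locate this spending, while $w$ and $m$ are two accounts of the rent. The constraints are

$$1=z_{s,a,0}\ge z_{s,a,1}\ge\dots\ge z_{s,a,I+1}=0,\qquad z_{s,a,i}\le z_{s,a+1,i}, \tag{2}$$

$$z_{s,a,i}\le\sum_{t\in W:\ \delta_{a,i}(s,t)\le6}\xi_{t,i}\;+\sum_{v:\ \sigma_v>\tau_{i-1},\ \delta^{\{v\}}_{a,i}(s,v)\le6}\eta_v\qquad(1\le i\le I), \tag{3}$$

$$\tau_i\sum_{t\in W}\xi_{t,i}\le2,\qquad\sum_v\sigma_v\eta_v\le1,\qquad\eta_v\le1, \tag{4}$$

$$\sum_{a,x}w_{a,x}\le8(1+\ln k),\qquad w_{A,x}=0, \tag{5}$$

$$\sum_xm_{0,x}\le2,\qquad\sum_{j\ge i}m_{a,(v,j)}\le\sum_{j\ge i}m_{a+1,(v,j)}\quad\text{(with equality for }i=0). \tag{6}$$

We add one exponential family. Choose a scale $a$, a vertex $d$ of $D$, and a function $J:W\to\{0,\dots,I\}$. Choose also a set $K$ of commodities. Each $\kappa\in K$ has a designated end $t_\kappa$ and another end $t'_\kappa$, and must satisfy
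$$\delta_{a,\min\{J(t_\kappa),J(t'_\kappa)\}}(t_\kappa,t'_\kappa)>2 .$$
Let $X=\bigcup_{\kappa\in K}X_a(t_\kappa,J(t_\kappa))$. The *ball inequalities* are
$$r_a\sum_{\kappa\in K}d_\kappa\left(1-z_{t_\kappa,a,J(t_\kappa)+1}-z_{t'_\kappa,a,J(t'_\kappa)+1}\right)\le\sum_{x\in X}\mu_{a,x},\qquad\mu\in\{w,m\}. \tag{7}$$
Let $\mathcal P$ be the polytope defined by (2)–(7).

**Theorem 1.** *If $Z\ge \mathrm{OPT}_{dyn}$, then $\mathcal P$ is nonempty.*

*Proof.* Take $H^*$ and $u$ from Proposition 2.1, so that $\sigma(H^*)\le1$ and $\sum_e\ell_eu_e\le1$. All walks and distances in this proof are in $H^*$. The cost of a walk is the cost of its set of nodes.

For $v\in H^*$, let $j(v,r)$ be the least $i$ such that every walk from $v$ of length at most $r$ costs at most $\tau_i$. It is nondecreasing in $r$. If $v$ is within distance $r_a$ of a terminal $t$, then
$$j(v,r_a)\le j(t,2r_a)\qquad\text{and}\qquad\delta_{a,j(v,r_a)}(t,v)\le2. \tag{8}$$
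Set $z_{s,a,i}=1$ if $j(s,2r_a)\ge i$, and $z_{s,a,i}=0$ otherwise. Then (2) holds.

*The variables $\xi$ and $\eta$.* Let $\eta$ be the incidence vector of the nodes of $H^*$. Fix $i\ge1$. For each terminal $s$ that has one, take a shortest walk $P_s$ from $s$ of cost greater than $\tau_{i-1}$, stopped as soon as its cost exceeds $\tau_{i-1}$. If $z_{s,a,i}=1$, then $P_s$ exists and has length at most $2r_a$.

If the last node of $P_s$ costs more than $\tau_{i-1}$, the second sum in (3) contains it. All remaining walks cost at most $\tau_i$. Scan them by increasing length, select a maximal node-disjoint family, and put $\xi_{t,i}=1$ for each selected walk $P_t$. At most $1/\tau_{i-1}$ walks are selected, which gives (4). Each remaining $P_s$ meets a selected $P_t$ that is no longer than itself. Hence $z_{s,a,i}=1$ implies $\delta_{a,i}(s,t)\le4+2$, and (3) holds.

*The variables $m$.* Put $m_{a,(v,j(v,r_a))}=\sum_{e\ni v}\ell_eu_e$, and let all other entries be zero. Then (6) holds.

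*The variables $w$.* We use the partition of [6, 13]. Choose a random order of the terminals and a uniform $\theta\in[1/4,1/2]$. At scale $a$, assign each node to the first terminal within distance $\theta r_a$, if there is one. This gives a cell for each terminal $v$. Let $K_{a,v}$ be the set of commodities that have an end in this cell and whose ends are more than $r_a$ apart. Put $w_{a,(v,j(v,r_a))}=r_aN(K_{a,v})$, and let all other entries be zero.

Then $w_{A,x}=0$. Every commodity of $K_{a,v}$ leaves the cell, so $N(K_{a,v})$ is at most the capacity of its boundary.

Fix an edge $e$ and rank the terminals by their distance to $e$. If $e$ is on a boundary, the first terminal to reach $e$ reaches exactly one of its ends. For the terminal of rank $q$, this requires two independent events. It must precede the $q-1$ nearer terminals, and $\theta r_a$ must lie in a fixed interval of length at most $\ell_e$. The ranges $[r_a/4,r_a/2]$ have disjoint interiors, so
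$$\sum_ar_a\Pr[e\text{ is on a boundary at scale }a]\le\sum_{q\le k}4\ell_e/q .$$
An edge bounds at most two cells. Thus some outcome satisfies (5).

*The ball inequalities.* Let $K'\subseteq K$ consist of the commodities for which both $z$-terms in (7) vanish. The other terms are nonpositive. Let $\kappa\in K'$. A path of length at most $r_a$ between its ends would cost at most $\tau_{\min\{J(t_\kappa),J(t'_\kappa)\}}$, contrary to the condition on $K$. So its ends are more than $r_a$ apart. By (8), $(v,j(v,r_a))\in X$ for every $v$ within distance $r_a$ of $t_\kappa$.

In particular, this holds for the terminal $v$ whose cell contains $t_\kappa$, and $\kappa\in K_{a,v}$. This proves (7) for $w$.

For $m$, route $d$ in $H^*$. On each flow path from $t_\kappa$, the edges that start within the first $r_a$ units of the path have total length at least $r_a$. Each of them starts at a node $v$ as above. Summing over the flow paths of $K'$ proves (7) for $m$. ∎

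## 4 Hubs and the Backbone

We now fix any point satisfying (2)–(6). Define
$$J_a(s)=\max\{i:z_{s,a,i}\ge1/4\},$$
and put $J_a=J_A$ for $a>A$. This quantity is nondecreasing in $a$. We write $X_a(t)$ for $X_a(t,J_a(t))$.

**Proposition 4.1.** *In polynomial time we can find a set $F\supseteq W$ of at most $2^I$ nodes, called hubs, and a level $\lambda(f)$ for each hub, with the following properties.*

*(i) Both $\sigma(F)$ and $\sum_{f\in F}\tau_{\lambda(f)}$ are $O(I)$.*

*(ii) Whenever $i\le J_a(s)$, some hub $f$ has $\lambda(f)\ge i$ and $\delta^F_{a,i}(s,f)\le12$.*

*Proof.* Make every terminal a hub of level 0. A node that is selected again below keeps its highest level. For each pair $(s,i)$ with $1\le i\le J_A(s)$, consider the first scale $a$ with $J_a(s)\ge i$. At this scale, one of the sums in (3) is at least $1/8$.

Fix $i$, and scan the terminals for which the first sum is at least $1/8$ in increasing order of this scale. Make $s$ a hub of level $i$ if the index set of its sum is disjoint from those of the terminals selected before it. By (4), at most $16/\tau_i$ terminals are selected. The triangle inequality gives (ii) for every scanned terminal.

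For the at most $kI$ remaining pairs, $8\eta$ is a fractional set cover of cost at most 8. The greedy algorithm finds a cover by at most $kI$ nodes, of cost at most $8(1+\ln kI)$ [11]. Make each such node $v$ a hub, of the largest level $i$ with $\sigma_v>\tau_{i-1}$. Then $\tau_i<2\sigma_v$, and both claims follow. ∎

We construct growing sets $B_a$ of bought nodes, called the *backbone*, and shrinking sets $F_a$ of hubs. Start with $B_0=F_{-1}=F$. Let $\mathrm{dist}_{B}$ denote $\ell$-distance in the subgraph induced by $B$, and put $\rho_{a,i}=\delta^{B_a}_{a,i}$. Then $\rho_{a,i}$ is nonincreasing in $a$ and $i$, and
$$\rho_{a,i}\le\delta_{a,i},\qquad\rho_{a,i}\le2\rho_{a,i+1},\qquad\rho_{a+1,i+1}\le\tfrac12\rho_{a,i}. \tag{9}$$

At scale $a=0,1,\dots$ we perform three steps.

1. Scan $F_{a-1}$ by nonincreasing level. Keep a hub in $F_a$ if its $\mathrm{dist}_{B_a}$ to every hub already kept exceeds $r_a$.
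2. Form the graph $\Gamma_a$ on $F_a$ in which $f$ and $f'$ are adjacent if $\rho_{a,i}(f,f')\le300$ for $i=\min\{\lambda(f),\lambda(f')\}$. To *buy* this edge is to buy the nodes of a path attaining this value. The path has length at most $300r_a$, and its nodes outside $B_a$ cost at most $300\tau_i$.
3. Scan the edges of $\Gamma_a$, and select an edge unless its ends are already joined by at most $2I$ selected edges. Buy the selected edges and add their nodes to $B_a$ to obtain $B_{a+1}$.

Each hub of $F_{a-1}$ has a *successor* in $F_a$, possibly itself, of at least the same level and at backbone distance at most $r_a$. Iterating, every hub of an earlier set has a *representative* in $F_a$, of at least the same level and at backbone distance at most $2r_a$.

Let $\mathrm{hop}$ denote graph distance in $\Gamma_a$. Step 3 ensures that
$$\mathrm{dist}_{B_{a+1}}(f,f')\le600\,I\,r_a\,\mathrm{hop}(f,f'). \tag{10}$$
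Let $\Delta$ be the least integer with $2^\Delta\ge10^4I^2$, so that $\Delta=O(\log I)$. The algorithm uses only the scales $a\le A+1$. Later scales appear only in the analysis.

The *activity* $\mathrm{act}_a(f)$ is the largest value of $\tau_{\min\{\lambda(f),\lambda(f')\}}$ over the neighbours $f'$ of $f$ in $\Gamma_a$. It is 0 if $f$ is isolated. By charging each edge to its child end, we see that a tree of $\Gamma_a$ with node set $U$ can be bought for at most $300\sum_{f\in U}\mathrm{act}_a(f)$.

**Proposition 4.2.** *We have $\sum_a\sum_{f\in F_a}\mathrm{act}_a(f)=O(I\Delta)$, and the backbone costs $O(I\Delta)$.*

*Proof.* Let $\Phi_a=\sum_{f\in F_a}\tau_{\lambda(f)}$. By (10) and Step 1, the hubs that survive in $F_{a+\Delta}$ are more than two hops apart in $\Gamma_a$. Their neighbourhoods are therefore disjoint and contain no survivors.

Charge the activity of a survivor to a neighbour attaining it, and the activity of any other hub to itself. This gives
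$$\sum_{f\in F_a}\mathrm{act}_a(f)\le2(\Phi_a-\Phi_{a+\Delta}).$$
Summing over $a$ proves the first claim.

The graph selected in Step 3 has girth greater than $2I+1$ and at most $2^I$ nodes. Each of its subgraphs has a node of degree at most two, since otherwise a ball of radius $I$ would have more than $2^I$ nodes. Deleting such nodes one at a time shows that Step 3 costs at most $600\sum_f\mathrm{act}_a(f)$. ∎

## 5 Clustering the Terminals

Each terminal receives a centre at each scale. We suppress the index $a$ while the scale is fixed.

### 5.1 Anchors and Centres

A hub $f\in F_a$ is a *$q$-rung of node $v$ for level $i$* if $\lambda(f)\ge i$ and $\rho_i(v,f)\le q$. Rungs have three properties.

- **(R1)** A $q$-rung $f$ for level $i$ is also a $q$-rung for each of the levels $i,\dots,\lambda(f)$.
- **(R2)** If $q\le100$, two $q$-rungs of one node for equal or consecutive levels coincide or are adjacent in $\Gamma$. This follows from (9).
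- **(R3)** A terminal $s$ has a 14-rung for each level up to $J(s)$. Take the representative of the hub in Proposition 4.1(ii).

For $q\ge14$, let $\mathrm{top}_q(s)$ be the largest $i$ such that $s$ has $q$-rungs for all levels $0,\dots,i$. By (R1), a $q$-rung $f$ of $s$ for one of these levels satisfies $\lambda(f)\le\mathrm{top}_q(s)$.

The *interval* of $s$ is $[\mathrm{top}_{25}(s),\mathrm{top}_{75}(s)]$. Let $\alpha(s)$ be the unique integer in this interval that is divisible by the highest power of two, with $\alpha(s)=0$ if the interval contains 0. The *anchor* $h(s)$ is a fixed 75-rung of $s$ for level $\alpha(s)$. The *territory* $T(s)$ consists of

- all 25-rungs of $s$ for the levels up to $\mathrm{top}_{25}(s)$, and
- all 75-rungs of $s$ for the levels from $\mathrm{top}_{25}(s)$ to $\alpha(s)$.

Next we assign weights to the hubs. For $f\in F_a$, let $R(f)$ be the set of original hubs $f'\in F$ for which some node $u$ satisfies
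$$\mathrm{dist}_{B_a}(f,u)\le3r_a\qquad\text{and}\qquad\rho_{\lambda(f)}(u,f')\le100 .$$
Note that $f\in R(f)$. For each $f'\in F$ and each level $i$, divide the weight $\tau_i$ equally among the hubs $f\in F_a$ of level exactly $i$ with $f'\in R(f)$, if there are any. Let $\omega(f)>0$ be the total that $f$ receives.

Two hubs of level $i$ whose sets $R$ intersect are within $\rho_i$-distance 206, and hence adjacent. Consequently:

- **(W1)** A hub $f$ and its neighbours have total weight at least $\tau_{\lambda(f)}|R(f)|$.
- **(W2)** A set $U$ of hubs of level at most $i$ has total weight at most $2\tau_i\left|\bigcup_{f\in U}R(f)\right|$.

Everything so far is deterministic. Now draw, independently for every scale and every $c\in F_a$, an exponential variable $E_c$ of rate $\omega(c)$. Each hub $f$ *chooses* the hub $c$ in its component of $\Gamma$ that minimizes $E_c\,e^{\mathrm{hop}(f,c)}$. By the triangle inequality, every hub on a shortest path from $f$ to $c$ then chooses $c$ as well. The probability that $f$ chooses $c$ is
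$$\pi_f(c)=\frac{\omega(c)e^{-\mathrm{hop}(f,c)}}{\sum_{c'}\omega(c')e^{-\mathrm{hop}(f,c')}} .$$
Put $\mathrm{rad}(f)=\sum_c\pi_f(c)\,\mathrm{hop}(f,c)$.

The *centre* $c_a(s)$ of terminal $s$ is the hub chosen by $h(s)$. For each centre $c$, let $U_c$ consist of the hubs that choose $c$ and the territories of the terminals with centre $c$. Buy a breadth-first search tree, rooted at $c$, of its component in $\Gamma[U_c]$. These purchases are not added to the backbone, so they do not affect later scales. Let $H$ be the subgraph of $G'$ induced by all bought nodes, including the backbone.

Call a set $S$ of terminals *coherent* if their intervals have a common point and some node $v$ satisfies $\rho_{\alpha(s)}(s,v)\le75$ for all $s\in S$.

**Proposition 5.1.** *A coherent set $S$ has $O(\log I)$ distinct centres in expectation. If moreover $\mathrm{rad}(h(s))\le\beta$ for all $s\in S$, then*
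$$\mathbb E\sum_{c}\ \max_{s\in S:\,c_a(s)=c}\mathrm{hop}(h(s),c)=O((\beta+1)\log I),$$
*where the sum is over these centres.*

*Proof.* Let $p$ be a common point of the intervals. A nonzero $\alpha(s)$ is the only multiple of some power of two in its interval. It is therefore obtained by rounding $p$ up or down to a multiple of that power. So $\alpha$ takes $O(\log I)$ values on $S$.

Anchors with the same value $\alpha$ have level at least $\alpha$ and are within $\rho_\alpha$-distance $4\cdot75$ of each other. They form a clique of $\Gamma$. Fix a member $h$ of one such clique. If any member chooses $c$, then
$$E_c\,e^{\mathrm{hop}(h,c)}\le e^2E_{c'}\,e^{\mathrm{hop}(h,c')}\qquad\text{for all }c'\ne c .$$
This event has probability at most $e^2\pi_h(c)$. The clique thus contributes at most $e^2$ to the expected number of centres, and at most $e^2(\mathrm{rad}(h)+1)$ to the expected sum. ∎

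**Proposition 5.2.** *We have $\mathbb E\,\sigma(H)=O(I\log^2I)$.*

*Proof.* By Proposition 4.2, it suffices to show that at each scale a hub $f$ lies in $O(\log I)$ sets $U_c$ in expectation. The hub makes only one choice itself. We split the terminals $s$ with $f\in T(s)$ into two coherent sets, each with $v=f$, and apply Proposition 5.1.

The first set consists of those $s$ for which $f$ is a 25-rung for a level up to $\mathrm{top}_{25}(s)$. For them, $\lambda(f)\le\mathrm{top}_{25}(s)\le\alpha(s)$ and $\rho_{\lambda(f)}(s,f)\le25$. If $s$ and $s'$ are two such terminals, every 25-rung of $s$ for a level at least $\lambda(f)$ is a 75-rung of $s'$. Hence $\mathrm{top}_{25}(s)\le\mathrm{top}_{75}(s')$, and the intervals have a common point.

For every other $s$, the hub $f$ is a 75-rung for some level between $\mathrm{top}_{25}(s)$ and $\alpha(s)$. Then $\lambda(f)$ lies in the interval of $s$, and $\rho_{\alpha(s)}(s,f)\le75$. ∎

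### 5.2 The Gain of a Witness

Let $x=(v,j)$ be a witness. A terminal $s$ is *attached to $x$ at level $j'$*, where $j\le j'\le J_a(s)$, if some terminal $t$ satisfies
$$J_a(t)\ge j',\qquad\delta_{a,j}(t,v)\le2,\qquad\delta_{a,j'}(s,t)\le2 .$$
The case $t=s$ is allowed. Attachment implies $\rho_{j'}(s,v)\le4$, and it persists at all later scales. Let $S_a(x)$ be the set of attached terminals, and call $x$ *active* if this set is nonempty.

If $x$ is active, then $v$ has a 16-rung for level $j$, by (R3). Among the 19-rungs of $v$ for level $j$, let $f_x$ maximize $\tau_{\lambda(f)}|R(f)|$. Let $\mathcal B$ be the set of hubs within $5I$ hops of $f_x$. Let $\lambda^*$ be the largest level in $\mathcal B$, and put $Y=\bigcup_{f\in\mathcal B}R(f)$. Define
$$\Psi^-_a(x)=\log_2\big(\tau_{\lambda(f_x)}|R(f_x)|\big),\qquad\Psi^+_a(x)=\log_2\big(\tau_{\lambda^*}|Y|\big).$$
The *gain* of $x$ is $g_a(x)=\Psi^+_a(x)-\Psi^-_a(x)$, and an inactive witness has gain 0. For an active witness,
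$$-I\le\Psi^-_a(x)\le\Psi^+_a(x)\le I,\qquad\lambda^*-\lambda(f_x)\le g_a(x).$$

The next proposition shows that the gain bounds both the climb to an anchor and the expected distance from the anchor to its centre.

**Proposition 5.3.** *The set $S_a(x)$ is coherent. If $s$ is attached to $x$ at level $j'$ and $g=g_a(x)$, then:*

*(i) every 25-rung of $s$ for level $j'$ is within $g+2$ hops of $h(s)$ in $\Gamma[T(s)]$;*

*(ii) $\mathrm{rad}(h(s))\le4g+7$.*

*Proof.* For $q\ge14$,
$$v\text{ has a }(q+4)\text{-rung for each of the levels }j,\dots,\mathrm{top}_q(s). \tag{11}$$
Indeed, we use the 14-rungs of $t$ up to level $j'$ and the $q$-rungs of $s$ from there on.

Let $s'$ be attached at level $j''$. The 29-rungs of $v$ for levels at least $j''$ are 33-rungs of $s'$, and (R3) supplies the lower levels. So (11) gives $\mathrm{top}_{25}(s)\le\mathrm{top}_{75}(s')$. Also $\alpha(s)\ge j'$, so $\rho_{\alpha(s)}(s,v)\le4$. This proves coherence.

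Put $i_0=\lambda(f_x)$. The hub $f_x$ is a 19-rung of $v$ for the levels $j,\dots,i_0$, and $h(s)$ is a 79-rung of $v$ for level $\alpha(s)$. By (11) and (R2),
$$\mathrm{hop}(f_x,h(s))\le\max\{1,\alpha(s)-i_0\}\le I .$$
Thus $h(s)\in\mathcal B$ and $\alpha(s)\le\lambda^*$. It follows that $\alpha(s)-i_0\le g$ and $\mathrm{hop}(f_x,h(s))\le g+1$.

(i) The territory contains a 75-rung of $s$ for every level up to $\alpha(s)$. If $i_0<j'$, climb from level $j'$ to $h(s)$ using (R2). If $i_0\ge j'$, then $f_x$ is a 23-rung of $s$ for the levels $j',\dots,i_0$, so $f_x\in T(s)$ and $i_0\le\alpha(s)$. In this case, step to $f_x$ and climb from level $i_0$. Either way, at most $g+2$ hops are used.

(ii) Write $h=h(s)$. By (W1) applied to $f_x$,
$$\sum_c\omega(c)e^{-\mathrm{hop}(h,c)}\ge e^{-g-2}\,2^{\Psi^-_a(x)} .$$
Hubs outside $\mathcal B$ are at least $4I$ hops from $h$, and the total weight is at most $2^{I+1}$. By (W2),
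$$\sum_c\omega(c)e^{-\mathrm{hop}(h,c)/2}\le2\cdot2^{\Psi^+_a(x)}+2^{I+1}e^{-2I}\le4\cdot2^{\Psi^+_a(x)} .$$
By Jensen's inequality, $e^{\mathrm{rad}(h)/2}$ is at most the second sum divided by the first. This quotient is at most $4\cdot2^ge^{g+2}$, which gives (ii). ∎

**Proposition 5.4.** *For every node $v$ and every nondecreasing sequence of levels $(j_a)$,*
$$\sum_ag_a(v,j_a)\le2I\Delta .$$

*Proof.* Suppose that $(v,j)$ is active at scale $a$ and $(v,j')$ is active at scale $a'\ge a+\Delta$, where $j'\ge j$. We claim that
$$\Psi^-_{a'}(v,j')\ge\Psi^+_a(v,j). \tag{12}$$
Given (12), the gains within each residue class of scales modulo $\Delta$ sum to at most $2I$, and the proposition follows.

Let $\mathcal B$, $\lambda^*$ and $Y$ refer to $x=(v,j)$ at scale $a$. To prove (12), it is enough to find, at scale $a'$, a 19-rung of $v$ for level $j'$ whose level is at least $\lambda^*$ and whose set $R$ contains $Y$.

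Let $\varphi\in F_a$ be a 16-rung of $v$ for level $j$. It is at most one hop from $f_x$. Call a node $u$ *local* if $\mathrm{dist}_{B_a}(f,u)\le3r_a$ for some $f\in\mathcal B$. By (10), every local node satisfies
$$\mathrm{dist}_{B_{a'}}(\varphi,u)\le\big(600I(5I+1)+3\big)r_a\le r_{a'}/2 .$$
Each $f'\in Y$ has a local node $u$ with $\rho_{a,\lambda^*}(u,f')\le100$.

*Case $j'\le\lambda^*$.* Let $f^*\in F_{a'}$ be the representative of a hub of $\mathcal B$ of level $\lambda^*$. Its backbone distance is at most $5r_{a'}/2$ from $\varphi$, and at most $3r_{a'}$ from every local node. Hence $f^*$ is a 19-rung of $v$ for level $j'$, and $R(f^*)\supseteq Y$ at scale $a'$.

*Case $j'>\lambda^*$.* Let $f^*\in F_{a'}$ be a 16-rung of $v$ for level $j'$. For $f'\in Y$, pass from $f^*$ through $v$, $\varphi$ and $u$ to $f'$. The last inequality of (9) halves the final term, so
$$\rho_{a',j'}(f^*,f')\le16+16+1+50\le100 .$$
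Again $R(f^*)\supseteq Y$ at scale $a'$. ∎

## 6 Round-or-Cut Algorithm

### 6.1 The Routing

A commodity $\kappa$ with ends $s$ and $t$ *closes* at the first scale $a$ for which
$$\delta_{a,\min\{J_a(s),J_a(t)\}}(s,t)\le2 .$$
Let $K$ be a set of commodities, with designated ends, none of which has closed by scale $a\le A$. Choose $J=J_a$ and a vertex $d$ attaining $N(K)$. The $z$-terms in (7) are then smaller than $1/4$, so (7) implies
$$r_aN(K)\le2\sum_{x\in\bigcup_{\kappa\in K}X_a(t_\kappa)}\mu_{a,x},\qquad\mu\in\{w,m\}. \tag{13}$$
Whenever (13) fails, we have found a violated ball inequality. Since $w_{A,x}=0$, this happens if some commodity has not closed by scale $A$. Assume from now on that all commodities have closed.

Let $\kappa$ close at scale $a$, and name its ends so that $J_a(t)\le J_a(s)$. Route it through
$$t,\ c_0(t),\dots,c_a(t),\ c_{a+1}(s),\ c_a(s),\dots,c_0(s),\ s .$$
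Join consecutive nodes by fixed shortest paths of $H$, called *links*, and reduce the resulting walk to a path. We show below that these paths exist.

Apart from its first and last links, the route consists of links from $c_b(t')$ to $c_{b+1}(s')$, where
$$J_b(t')\le J_b(s')\qquad\text{and}\qquad\delta_{b,J_b(t')}(s',t')\le2 .$$
Here $s'=t'$, except in the middle link. We call $(t',s')$ a *transition of stage $b$*, with designated end $t'$. If $b\ge1$, its commodity has not closed by scale $b-1$.

Let $(t,s)$ be any transition of stage $b$, and put $j'=J_b(t)$. For every $x\in X_b(t)$, the terminal $t$ is attached to $x$ at level $j'$ at scale $b$, and so is $s$ at scale $b+1$. Such a witness always exists, for example $(t,0)$.

Let $\psi\in F_b$ be a 14-rung of $t$ for level $j'$. Its successor is a 17-rung of $s$ for level $j'$ at scale $b+1$. By Proposition 5.3(i), the trees bought for $c_b(t)$ and $c_{b+1}(s)$ reach $\psi$ and its successor, respectively. So the link exists, and its length is
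$$O(r_b)\Big(1+g_b(x)+g_{b+1}(x)+\mathrm{hop}(h_b(t),c_b(t))+\mathrm{hop}(h_{b+1}(s),c_{b+1}(s))\Big). \tag{14}$$

In the same way, the tree of $c_0(t)$ reaches the successor of $t$ in $F_0$. Every tree has fewer than $2^I$ edges. The first and last links and the links of stage 0 therefore have length $O(2^Ir_0)$. By the choice of $r_0$, their total rent is $O(1)$.

For $b\ge1$, put
$$\hat g_b(x)=g_b(x)+g_{b+1}(x),\qquad\gamma_b(t)=\min_{x\in X_{b-1}(t)}\hat g_b(x).$$

**Proposition 6.1.** *Let $b\ge1$, let $x$ be a witness, and let $\beta\ge1$. Consider the transitions $(t,s)$ of stage $b$ with $x\in X_{b-1}(t)$ and $\gamma_b(t)\le\beta$. The distinct links they use have expected total length $O(\beta\,r_b\log^2I)$.*

*Proof.* Their first terminals lie in $S_b(x)$ and their second terminals lie in $S_{b+1}(x)$. Both sets are coherent.

For each transition, apply (14) and Proposition 5.3(ii) with a witness attaining $\gamma_b(t)$. This shows that the gain terms in (14) total at most $\beta$, and that both anchors have $\mathrm{rad}\le4\beta+7$.

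Let $n_1$ and $n_2$ be the numbers of distinct centres at the two scales. Let $Y_1$ and $Y_2$ be the corresponding sums in Proposition 5.1. A link is determined by its two centres, so the total length is
$$O(r_b)\,(\beta n_1n_2+Y_1n_2+n_1Y_2).$$
The pairs $(n_1,Y_1)$ and $(n_2,Y_2)$ are independent. Proposition 5.1 completes the proof. ∎

### 6.2 Separation or Rounding

**Theorem 2.** *Given a rational point satisfying (2)–(6), we can find in expected polynomial time either a violated ball inequality or a routing in $G'$ of cost $O(I\log^3I)$.*

*Proof.* Carry out the construction above. If some commodity does not close, return the corresponding inequality.

Call a transition $(t,s)$ of stage $b\ge1$ *light* if $\gamma_b(t)\le1$, and *heavy* otherwise. For each link of stage $b$, let $K^{light}$ and $K^{heavy}$ be the sets of commodities that use it through a transition of the respective kind. For each commodity in one of these sets, take the designated end of one such transition. Test (13) at scale $b-1$, with $\mu=w$ for $K^{light}$ and $\mu=m$ for $K^{heavy}$. If a test fails, return the violated inequality.

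Suppose that all tests succeed. Since $N$ is monotone and subadditive, the rent is at most
$$O(1)+\sum_{b=1}^A\ \sum_{\text{links of stage }b}\ell(\text{link})\big(N(K^{light})+N(K^{heavy})\big).$$
Let $\Lambda^{light}_b(x)$ be the total length of the distinct links used by light transitions $(t,s)$ of stage $b$ with $x\in X_{b-1}(t)$. Define $\Lambda^{heavy}_b(x)$ likewise. By (13), the cost (1) is at most
$$\Xi=\sigma(H)+O(1)+\sum_{b=1}^A\frac2{r_{b-1}}\sum_x\Big(w_{b-1,x}\Lambda_b^{light}(x)+m_{b-1,x}\Lambda_b^{heavy}(x)\Big).$$
The random variable $\Xi$ is defined whether or not the tests succeed. We bound its expectation.

For the light terms, apply Proposition 6.1 with $\beta=1$. By (5), they contribute $O(I\log^2I)$.

A heavy transition with $x\in X_{b-1}(t)$ satisfies $1<\gamma_b(t)\le\hat g_b(x)$. Proposition 6.1 with $\beta=\hat g_b(x)$ therefore bounds the contribution of the heavy terms by
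$$O(\log^2I)\sum_{b=1}^A\sum_xm_{b-1,x}\,\hat g_b(x).$$
Fix a node $v$. By (6), the vectors $(m_{a,(v,j)})_j$ have the same total for all $a$ and are stochastically nondecreasing in $a$. Coupling them by quantiles expresses $m$ as a nonnegative combination, of total weight at most 2, of sequences $(v,j_a)_a$ with $j_a$ nondecreasing.

Apply Proposition 5.4 to each sequence, shifted by one scale and by two scales. The double sum is then at most $8I\Delta$, so the heavy terms contribute $O(I\log^3I)$.

Together with Proposition 5.2, this gives $\mathbb E\,\Xi\le c_0I\log^3I$ for an absolute constant $c_0$. Repeat the random choices until a test fails or the routing costs at most $2c_0I\log^3I$. By Markov's inequality, each trial ends the process with probability at least $1/2$. The exponential variables enter only through comparisons, so their digits can be generated as needed. ∎

### 6.3 The Approximation Ratio

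**Theorem 3.** *Consider the undirected Network Loading Problem with $k$ terminals, an arbitrary demand polytope, arbitrary facility capacities, and arbitrary nonnegative prices and node set-up costs. A randomized algorithm finds, in expected polynomial time, a design and a static single-path routing of cost*
$$O\big(\log k\,(\log\log k)^3\big)\cdot\mathrm{OPT}_{dyn}.$$
*In particular, it achieves this ratio for each of the three routing policies.*

*Proof.* If $\mathrm{OPT}_{dyn}=0$, the free facilities and free nodes connect all commodities, and the problem is trivial. Otherwise $\mathrm{OPT}_{dyn}$ is at least the smallest positive price or set-up cost. Start with this value as the guess $Z$.

For each guess, run the ellipsoid method on $\mathcal P$. All inequalities of $\mathcal P$ have polynomial encoding length. For such a polytope, if every query point is answered by a violated inequality, the method certifies emptiness after polynomially many queries [16].

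We answer a query by checking (2)–(6) directly and then applying Theorem 2. If a routing is returned, we stop. If $\mathcal P$ is found to be empty, we double $Z$.

By Theorem 1, we stop with $Z\le2\,\mathrm{OPT}_{dyn}$, after polynomially many guesses. The routing has unscaled cost $O(I\log^3I)\,Z$. Proposition 2.1(i) turns it into the required design. ∎

Two known results show that the factor $\log k$ cannot be removed.

**Remark 1.** Goyal, Olver and Shepherd [15] construct undirected $n$-node instances with linear capacity costs in which every static design costs $\Omega(\log n)$ times the dynamic optimum. Linear costs are the limit of a single facility type with capacity $\varepsilon\to0$ and prices proportional to $\varepsilon$. Since $k\le n$, the guarantee of Theorem 3 is optimal up to the factor $(\log\log k)^3$ among all methods that return static designs. This holds even with $p_v=0$ and unlimited running time.

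**Remark 2.** With node set-up costs, the problem contains Set Cover, as in [17]. Join a root to one node of cost 1 for each set, and join that node to the elements of the set. Make all facilities free and require one unit from each element to the root. Under every routing policy, the optimum is the size of a minimum cover. For each fixed $\varepsilon>0$, it is NP-hard to approximate Set Cover on $n$ elements within $(1-\varepsilon)\ln n$ [12]. Thus, when set-up costs are allowed, Theorem 3 determines the approximability of each policy up to the factor $(\log\log k)^3$.

## 7 Conclusion

Polyhedral uncertainty and arbitrary facility prices can be handled together at nearly the same logarithmic loss that is known for each separately. One design, with one fixed path per commodity, achieves this against all the routing policies considered here. The uncertainty set enters the algorithm only through linear optimization.

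Two questions remain open here. The first is whether the factor $(\log\log k)^3$ can be removed. Two of its three powers come from the choice of anchor levels, and the third comes from the delay $\Delta$. The second is the exact approximability when $p_v=0$, where Remark 2 does not apply. For that case, Andrews [3] rules out a ratio of $O(\log^{1/2-\varepsilon}n)$, even for known demands, unless NP has randomized quasi-polynomial algorithms.

## References

[1] I. Althöfer, G. Das, D. Dobkin, D. Joseph, and J. Soares, On sparse spanners of weighted graphs, *Discrete & Computational Geometry*, 1993, 9, pp. 81–100.

[2] A. Altın, H. Yaman, and M. Ç. Pınar, The robust network loading problem under polyhedral demand uncertainty: formulation, polyhedral analysis and computations, manuscript, Bilkent University, 2007.

[3] M. Andrews, Hardness of buy-at-bulk network design, *Proc. FOCS*, 2004.

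[4] B. Awerbuch and Y. Azar, Buy-at-bulk network design, *Proc. FOCS*, 1997.

[5] W. Ben-Ameur and H. Kerivin, Routing of uncertain traffic demands, *Optimization and Engineering*, 2005, 6, pp. 283–313.

[6] G. Călinescu, H. Karloff, and Y. Rabani, Approximation algorithms for the 0-extension problem, *Proc. SODA*, 2001.

[7] R. Carr, L. Fleischer, V. Leung, and C. Phillips, Strengthening integrality gaps for capacitated network design and covering problems, *Proc. SODA*, 2000.

[8] C. Chekuri, Routing and network design with robustness to changing or uncertain traffic demands, *SIGACT News*, 2007, 38(3).

[9] C. Chekuri, M. Hajiaghayi, G. Kortsarz, and M. Salavatipour, Approximation algorithms for nonuniform buy-at-bulk network design, *SIAM Journal on Computing*, 2010, 39, pp. 1772–1798.

[10] C. Chekuri, G. Oriolo, M. G. Scutellà, and F. B. Shepherd, Hardness of robust network design, *Networks*, 2007, 50, pp. 50–54.

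[11] V. Chvátal, A greedy heuristic for the set-covering problem, *Mathematics of Operations Research*, 1979, 4, pp. 233–235.

[12] I. Dinur and D. Steurer, Analytical approach to parallel repetition, *Proc. STOC*, 2014.

[13] J. Fakcharoenphol, S. Rao, and K. Talwar, A tight bound on approximating arbitrary metrics by tree metrics, *Journal of Computer and System Sciences*, 2004, 69, pp. 485–497.

[14] I. Gholami and M. Hajiaghayi, Nonuniform buy-at-bulk network design: tight approximation and LP integrality gap, arXiv:2611.06894, 2026.

[15] N. Goyal, N. Olver, and F. B. Shepherd, Dynamic vs. oblivious routing in network design, *Algorithmica*, 2011, 61, pp. 161–173.

[16] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.

[17] P. Klein and R. Ravi, A nearly best-possible approximation algorithm for node-weighted Steiner trees, *Journal of Algorithms*, 1995, 19, pp. 104–115.

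[18] A. M. C. A. Koster, M. Kutschka, and C. Raack, Robust network design: formulations, valid inequalities, and computations, *Networks*, 2013, 61, pp. 128–149.

[19] S. Mattia, The robust network loading problem with dynamic routing, *Computational Optimization and Applications*, 2013, 54, pp. 619–643.

[20] A. Meyerson, K. Munagala, and S. Plotkin, Cost-distance: two metric network design, *SIAM Journal on Computing*, 2008, 38, pp. 1648–1659.

[21] G. Miller, R. Peng, and S. C. Xu, Parallel graph decompositions using random shifts, *Proc. SPAA*, 2013.

[22] D. Shmoys, É. Tardos, and K. Aardal, Approximation algorithms for facility location problems, *Proc. STOC*, 1997.
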